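# Universality and undecidability of gradual group dynamics with individual Euclidean costs to change

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which Pareto points a group can reach by a continuous transition in which, between any two moments, the gain of each agent covers the Euclidean length of the change in its own variables. We construct a single problem with two agents, a compact convex feasible set in $\mathbb R^{18}$ and nonconvex Lipschitz semialgebraic objectives, whose Pareto front is a segment. Every closed subset of this front is exactly the part attainable from some initial state, and rational initial states give exactly the effectively closed subsets. In this problem it is undecidable whether the compromise solution is attainable, and no algorithm approximates the best attainable value. With four agents, undecidability persists for convex objectives. We also obtain a compact semialgebraic set whose inner distance, for the maximum of two Euclidean norms, is not definable in any o-minimal structure.

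**Keywords** Multiobjective optimization · compromise problem · variational rationality · locally Lipschitz function · semialgebraic set · undecidability

## 1 Introduction

We consider a group of agents $\mathcal I:=\{1,\dots,m\}$ whose state
$$x=(x_1,\dots,x_m)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}=\mathbb R^n$$
is confined to a compact set $\mathcal D$. Agent $i$ controls the block $x_i$ and wishes to decrease a function $f_i$ of the whole state. We write $F:=(f_1,\dots,f_m)$, "$\preceq$" for the componentwise order and $\|\cdot\|$ for the Euclidean norm.

The vector proximal point method of Bonnel et al. [7] was extended to locally Lipschitz objectives by Bento et al. [5]. Its iteration is
$$x^{k+1}\in\operatorname{argmin}_w\Big\{F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\varepsilon^k\ :\ x\in\Omega_k\Big\},\tag{1}$$
where $\Omega_k=\{x\in\mathcal D: F(x)\preceq F(x^k)\}$, the number $\lambda_k$ and the entries of $\varepsilon^k$ are positive, and $\operatorname{argmin}_w$ is the set of weakly Pareto points. The motivation given in [5] is the *group dynamic problem*: to lead the group, through changes that every member accepts, to a compromise solution, that is, a state closest to the ideal point.

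In their last section, Bento et al. argue that improvement alone does not make a change acceptable, because changing is costly. Following Soubeyran [23], they ask each change to be *worthwhile* for each agent, and they leave the study of such dynamics to future work. Here we let each agent pay for moving its own variables. Thus a change from $x$ to $y$ is worthwhile if
$$f_i(y)+\|y_i-x_i\|\le f_i(x),\qquad i\in\mathcal I.\tag{2}$$
A sequence of worthwhile changes always converges, by the telescoping argument behind Ekeland's principle [15]; see also [4]. The substantial question is where it can lead. We study this for *gradual* transitions, namely continuous paths or, equivalently, limits of sequences with arbitrarily small steps.

Two lines of earlier work suggest a simple answer. For certain economies without costs to change, Champsaur [10], Schecter [21] and Cornet [12] proved that the Pareto optima which all agents prefer to the initial state can be reached by improving processes. Moreover, semialgebraic data are known to exclude pathological behavior of descent methods and sweeping processes; see Attouch et al. [3] and Daniilidis and Drusvyatskiy [13].

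Our first aim is to show that, under (2), the attainable part of the Pareto front can be as complicated as it could conceivably be. This part is always closed, and it is effectively closed for semialgebraic data with rational coefficients and a rational initial state. Theorem 1 exhibits one problem, with two agents, a convex feasible set and nonconvex Lipschitz semialgebraic objectives, in which there is no other restriction. Hence attainability of the compromise solution is undecidable, the best attainable value can be a noncomputable number, and the group may be able to reach Pareto points but no computable one. Theorem 2 gives undecidability for convex objectives with four agents.

Our second aim is to draw a consequence for shortest paths. Hardt asked whether the Euclidean inner distance of a subanalytic set is subanalytic. Kurdyka and Orro [18] proved that it has subanalytic approximations, and a recent preprint [25] gives a counterexample whose obstruction is a logarithmic term. For the norm $\max\{\|x_1\|,\|x_2\|\}$, Theorem 3 gives a stronger failure: the inner distance of a compact semialgebraic set need not be definable in any o-minimal structure. It also shows that the exact minimum-time problem for two points of speed at most one, under a joint semialgebraic constraint, is undecidable. Without a time bound, this motion planning problem is decidable [22]. For related problems with length or speed bounds, NP-hardness and PSPACE-hardness are classical [9,20].

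Several ingredients come from the theory of continuous computation. These are the piecewise affine simulation of Turing machines [16,19], the use of two registers updated in turn [8], and the execution of infinitely many steps in finite time [1]. In those works, as in [2], the designer prescribes the motion at each point. Condition (2) does not allow this, since it only bounds the cost of a move. Our new ingredient is a geometric lock which forces an agent to preserve its data, and which can be released and engaged infinitely often inside a semialgebraic set.

Section 2 contains definitions and three preliminary results. Section 3 formulates the compromise problem and gives the construction. The theorems are proved in Section 4, and Section 5 discusses their scope.

## 2 Multiobjective optimization with costs to change

In this section $\mathcal D$ is compact and $F$ is continuous. A point $x\in\mathcal D$ is a *Pareto point* if no $y\in\mathcal D$ satisfies $F(y)\preceq F(x)$ and $F(y)\ne F(x)$. The values of $F$ at these points form the *Pareto front*.

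Relation (2) is closed and transitive. With $\sigma:=\sum_i f_i$, every worthwhile change satisfies
$$\|y-x\|\le\sigma(x)-\sigma(y).\tag{3}$$
A *worthwhile transition* is a continuous path $\gamma$ in $\mathcal D$, defined on a compact interval, such that the change from $\gamma(s)$ to $\gamma(t)$ is worthwhile whenever $s\le t$. The end points of those starting at $x$ are called *attainable* from $x$, and form the set $A(x)$. For $\delta>0$, let $A_\delta(x)$ be the set of points reached from $x$ by finitely many worthwhile changes in $\mathcal D$, each of length at most $\delta$.

A set is *semialgebraic over* $\mathbb Q$ if it is a Boolean combination of polynomial inequalities with rational coefficients. A map is so if its graph is. By Tarski's theorem [24], see also [6], this class is stable under first-order definitions, and first-order sentences about such sets are decidable.

A set is *effectively closed* if some algorithm lists open boxes with rational vertices whose union is its complement. A real number is *computable* if some algorithm approximates it to any requested accuracy. It is *left computable* if it is the supremum of a computable sequence of rationals. Some left computable numbers are not computable.

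**Proposition 1** *The sets $A_\delta(x)$ and $A(x)$ are compact, and $A(x)=\bigcap_{\delta>0}A_\delta(x)$. Suppose that $\mathcal D$ and $F$ are semialgebraic over $\mathbb Q$ and that $x$ is rational. Then a semialgebraic description of $A_\delta(x)$ can be computed for each rational $\delta$, and $F(A(x))$ is effectively closed.*

*Proof* Consider a sequence with the fewest steps leading to a given point of $A_\delta(x)$. By transitivity, $\|x^{k+2}-x^k\|>\delta$ for all $k$. By (3), there are at most $1+2(\max\sigma-\min\sigma)/\delta$ steps. So $A_\delta(x)$ is the projection of a compact set, which is given by an explicit formula in the semialgebraic case.

Uniform continuity gives $A(x)\subset A_\delta(x)$. Conversely, let $y$ belong to every $A_\delta(x)$, and choose a corresponding sequence for each $\delta$. For $0\le t\le\sigma(x)-\sigma(y)$, let $\gamma_\delta(t)$ be its last term $x^k$ with $\sigma(x)-\sigma(x^k)\le t$. If $\eta$ is a modulus of continuity of $\sigma$, then (3) gives
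$$\|\gamma_\delta(t)-\gamma_\delta(s)\|\le|t-s|+\eta(\delta).$$
By a diagonal argument, the maps $\gamma_\delta$ converge pointwise, along some sequence $\delta\to0$, to a Lipschitz path from $x$ to $y$. This path is worthwhile because (2) is closed.

By compactness, a closed rational box misses $F(A(x))$ if and only if it misses $F(A_{1/p}(x))$ for some integer $p\geq 1$. For each $p$ this is decidable. Listing the interiors of these boxes proves the last assertion. □

The next lemma adapts Clarke's exact penalization [11, Proposition 2.4.3]. We write $d_X$ for the distance to a set $X$.

**Lemma 1** *Let $X\subset\mathcal D$ be compact and let $\ell_i:\mathbb R^n\to\mathbb R$, $i\in\mathcal I$, be $L$-Lipschitz. Assume that*

(N) *each $x\in X$ has a neighborhood in which no $x'\in X$ satisfies $\ell_i(x')+\|x'_i-x_i\|<\ell_i(x)$ for all $i\in\mathcal I$.*

*If $f_i=\ell_i+\mu d_X$ with $\mu>L+1$, then every worthwhile transition starting in $X$ stays in $X$.*

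*Proof* Suppose that $\gamma(t_0)=x\in X$. Let $w=\gamma(t)$ with $t>t_0$, and let $x'\in X$ be nearest to $w$. For every $i$,
$$\ell_i(x')+\|x_i'-x_i\|\le \ell_i(w)+\|w_i-x_i\|+(L+1)d_X(w)\le\ell_i(x)-(\mu-L-1)d_X(w).$$
Since $\|x'-x\|\le2\|w-x\|$, condition (N) forces $d_X(w)=0$ for $t$ close to $t_0$. As $X$ is closed, the path never leaves it. □

Put $Z:=[0,1]^4$. Given $G\subset Z\times Z$ and $\omega\in[0,1]$, let $K(\omega)$ be the set of $q\in[0,1]$ for which there is an infinite sequence with
$$z^0=(0,0,\omega,q),\qquad (z^k,z^{k+1})\in G\quad\text{for all }k\ge0.\tag{4}$$
The following lemma uses the standard encoding of [16,19].

**Lemma 2** *There is a finite union $G$ of compact rational polytopes with the following properties:*

*i) every closed set $K\subset[0,1]$ equals $K(\omega)$ for some $\omega\in[0,1]$;*

*ii) if $K$ is effectively closed, a rational such $\omega$ can be computed from a program listing the complement of $K$;*

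*iii) the set $\{\omega: 1/2\in K(\omega)\}$ has infinitely many connected components.*

*Proof* Consider a Turing machine with a two-sided binary tape and a one-way stream of input digits. Label its control states by distinct rationals in $[0,1]$, the initial one by $0$. Encode an infinite binary word $w$ by $[w]=\sum_{p\ge1}2w_p3^{-p}$. The first letter is $0$ if $[w]\le1/3$ and is $1$ if $[w]\ge2/3$. Deleting or prefixing a given letter is a rational affine operation on $[w]$.

Represent a configuration by a point of $Z$, consisting of the control state, the codes of the two half-tapes, and a number $\tau$ standing for the unread input. A digit $b$ may be read when $2\tau-b\in[0,1]$, and then $\tau$ becomes $2\tau-b$. Once the control state, the first letters and the digit read are fixed, a step is a rational affine map on a closed rational box. Let $G$ be the union of the graphs of these maps, with none for the halting state. For $\omega=[w]$, the sequences (4) describe the nonhalting runs with zeros on the left half-tape, $w$ on the right one, and a binary expansion of $q$ as input.

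Choose the machine as follows. It reads $w$ as a self-delimiting program followed by an infinite oracle word. It runs the program with this oracle, interpreting the outputs as open rational intervals, and meanwhile it keeps reading input digits. It halts when the closed dyadic interval determined by the digits read so far lies in one of the listed intervals. Whichever expansion of $q$ is read, it halts exactly when $q$ belongs to a listed interval.

For i), let the oracle record which rational intervals miss $K$. For ii), use the given program and the zero oracle. For iii), take a program that lists $(-1,2)$ if the first $1$ of the oracle is in an even position, and otherwise lists nothing. The oracles with a single $1$, in positions $1,2,\dots$, give a decreasing sequence of numbers $\omega$ lying alternately inside and outside the set. □

From now on $G$ is the relation given by Lemma 2.

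## 3 The group dynamic problem

### 3.1 Compromise problem

As in [5], we normalize the objectives so that $\min_{\mathcal D}f_i=0$. Then $f_i(x)$ is the gap between the payoff of agent $i$ and its ideal payoff. A *compromise solution* is a minimizer over $\mathcal D$ of a norm of $F$. Unless stated otherwise, we use the maximum norm. The best values available from $x$ are
$$v(x):=\min_{y\in A(x)}\|F(y)\|_\infty,\qquad v_\delta(x):=\min_{y\in A_\delta(x)}\|F(y)\|_\infty .$$
By Proposition 1, $v_\delta(x)$ increases to $v(x)$ as $\delta\downarrow0$. For data that are semialgebraic over $\mathbb Q$ and rational $x$ and $\delta$, the number $v_\delta(x)$ can be computed. Hence $v(x)$ is left computable.

**Remark 1** These sets govern the worthwhile version of (1), in which $\Omega_k$ is replaced by the set of worthwhile changes from $x^k$. Since $x^k$ is feasible, some component of the regularized objective is no larger at $x^{k+1}$ than at $x^k$. If the $f_i$ are $L$-Lipschitz and $\lambda_k\varepsilon_i^k\ge\lambda$, all steps therefore have length at most $\delta=2L/\lambda$. By (3), the iterates converge to a point of $A_\delta(x^0)$. As $\lambda\to\infty$, these limits accumulate only in $A(x^0)$.

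### 3.2 The construction

We first describe the idea. A variable $r$ plays the role of remaining time, and each of two agents moves a point of the plane, together with a memory, at total speed at most one. An agent confined to the tangent lines of a certain curve needs all of its speed, so it cannot alter its memory. By cutting across the curve it saves a little length, which it may spend on rewriting the memory. The agents do this in turn, so that one of them always protects the current data.

For $0\le c\le1$, put
$$\Gamma(c)=\Big(c-\frac{c^3}{3},\,c^2\Big),\qquad s(c)=c+\frac{c^3}{3},\qquad e(c)=\frac{(1-c^2,\,2c)}{1+c^2}.$$
Then $\|e\|=1$ and $\Gamma'=s'e$. The tangent lines of $\Gamma$ are parametrized by
$$P(c,r):=\Gamma(c)+(r-s(c))\,e(c).$$
We fix $\rho:=1/10$.

**Lemma 3** *i) If $r'>\max\{s(c),s(c')\}$, then for every $r$,*
$$\langle e(c),P(c,r)-P(c',r')\rangle\ge r-r',\tag{5}$$
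*with equality only if $c=c'$.*

*ii) There is a rational $c_0\in(0,1)$ such that*
$$\|P(c,2c)-P(\rho^2c,c/4)\|^2\le(7c/4)^2-c^4/4,\qquad 0<c\le c_0.\tag{6}$$

*Proof* Write $e=(\cos\varphi,\sin\varphi)$ with $\varphi(u)=2\arctan u$. Since $\partial_uP(u,r')=(r'-s(u))e'(u)$, we have
$$\partial_u\langle e(c),P(u,r')\rangle=(r'-s(u))\,\varphi'(u)\sin(\varphi(c)-\varphi(u)).$$
For $u$ between $c$ and $c'$, this has the sign of $c-u$. Hence $\langle e(c),P(c',r')\rangle<\langle e(c),P(c,r')\rangle$ if $c'\ne c$. As $P(c,r)-P(c,r')=(r-r')e(c)$, assertion i) follows.

For fixed $a$ and $b$, Taylor expansion at $c=0$ gives
$$P(ac,bc)=\Big(bc-\big(2a^2b-\tfrac43a^3\big)c^3+O(c^5),\ (2ab-a^2)c^2+O(c^4)\Big).$$
So the left-hand side of (6) equals $(7c/4)^2-\vartheta c^4+O(c^6)$, where
$$\vartheta=\frac72\Big(\frac83-\frac{\rho^4}{2}+\frac{4\rho^6}{3}\Big)-\Big(3-\frac{\rho^2}{2}+\rho^4\Big)^2>9.33-9>\frac14 .$$
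This proves ii). □

**Internal states.** Each agent has an internal state in $\mathbb R^2\times\mathbb R\times\mathbb R^4$, made of a position, a flag and a memory. Let $Q(c,\cdot)$ be the affine map with $Q(c,2c)=P(c,2c)$ and $Q(c,c/4)=P(\rho^2c,c/4)$. For $0<c\le c_0$ and $z\in Z$, define
$$\Lambda(c,r,z):=\Big(P(c,r),\ 0,\ \frac{c^2z}{10}\Big),\qquad r\ge2c,$$
$$M(c,r,z):=\Big(Q(c,r),\ \frac{(2c-r)(r-c/4)}{10},\ \frac{c^2z}{10}\Big),\qquad c/4\le r\le2c .$$
Note that
$$M(c,2c,z)=\Lambda(c,2c,z),\qquad M(c,c/4,\rho^4z)=\Lambda(\rho^2c,c/4,z).\tag{7}$$
An agent whose internal state at time $r$ is $\Lambda(c,r,z)$ is called *locked*, with *label* $c$, *content* $z$ and *ratio* $r/c$. Since $s(c)<2c$, Lemma 3 i) with $r'=r$ shows that $r$ and the position determine the label. The content is then determined as well.

**Decision variables.** Put
$$\alpha=\frac35,\qquad\beta=\frac45,\qquad\kappa=\frac{\beta(\rho c_0)^2}{10},\qquad g(q)=\sqrt{64-\Big(\frac{16}9+\kappa^2\Big)\Big(q-\frac12\Big)^2}.$$
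For $r\in\mathbb R$, $q\in[0,1]$ and internal states $y_1,y_2$, let $\Phi(r,q,y_1,y_2)\in\mathbb R^9\times\mathbb R^9$ be the point with
$$x_1=\Big(\alpha r+\frac q\alpha,\ \beta y_1,\ 0\Big),\qquad x_2=\Big(\alpha r+\frac{1-q}\alpha,\ \beta y_2,\ g(q)\Big).$$
Let $a_i$ denote the first coordinate of $x_i$. The parameters $r$ and $q$ are recovered by the affine functions
$$r(x)=\frac{a_1+a_2-1/\alpha}{2\alpha},\qquad q(x)=\frac{1+\alpha(a_1-a_2)}2,$$
which we use on all of $\mathbb R^{18}$. Set
$$\ell_1:=1+r+q,\qquad\ell_2:=2+r-q.$$
Both functions have gradients of norm $\sqrt{353}/15<3/2$, and
$$\ell_i=1+\alpha a_i+\beta^2r,\qquad \ell_1+\ell_2=3+2r.\tag{8}$$

We now define a set $X$ as the union of three parts.

**The core.** This is $T_1\cup T_2\cup C_1\cup C_2$. For $\{i,j\}=\{1,2\}$, the sets $T_i$ and $C_i$ consist of the points $\Phi(r,q,y_1,y_2)$, with $q\in[0,1]$, such that for some $c\in(0,c_0]$:

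- in $T_i$: $\ c/4\le r\le2c$, $\ y_j=\Lambda(\rho c,r,z)$ and $y_i=M(c,r,\zeta)$, with $z,\zeta\in Z$;
- in $C_i$: $\ 2\rho c\le r\le c/4$, $\ y_j=\Lambda(\rho c,r,z)$ and $y_i=\Lambda(\rho^2c,r,z')$, with $(z,z')\in G$.

Thus agent $i$ rewrites its memory in $T_i$, and the result is checked in $C_i$. On the core, $0<r\le2c_0$.

**The exit.** This is the set of points $\Phi(r,q,y,y)$ with $-1\le r\le0$, $q\in[0,1]$ and $y=((r,0),0,0)$. Its point with $r=-1$ and parameter $q$ is denoted by $x^*(q)$.

**The entrance.** For $\omega,q\in[0,1]$, let
$$u(\omega,q):=\Phi\big(2c_0,\ q,\ \Lambda(c_0,2c_0,0),\ \Lambda(\rho c_0,2c_0,(0,0,\omega,q))\big)\in T_1 .$$
Define $x^0(\omega)$ from $u(\omega,1/2)$ by adding $6$ to both $a_1$ and $a_2$ and setting the last coordinate of $x_2$ to zero. The map $x^0$ is affine with rational coefficients, and $r(x^0(\omega))=2c_0+10$. The entrance is the union of the segments $[x^0(\omega),u(\omega,q)]$. With $t=q-1/2$, the end points of such a segment satisfy
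$$\begin{aligned}\|x^0_1-u_1\|&=6-5t/3<10-t=\ell_1(x^0)-\ell_1(u),\\ \|x^0_2-u_2\|&=\sqrt{(6+5t/3)^2+\kappa^2t^2+g(q)^2}=10+t=\ell_2(x^0)-\ell_2(u).\end{aligned}\tag{9}$$

As $c\to0$, points of the core accumulate only at the points $\Phi(0,q,0,0)$ of the exit. Hence $X$ is compact, and each $T_i$ is closed in $\{r>0\}$. Our problem is
$$\mathcal D:=\operatorname{conv}X,\qquad f_i:=\ell_i+3d_X,\quad i=1,2.\tag{10}$$
The set $\mathcal D$ is compact and convex, $F$ is Lipschitz, and both are semialgebraic over $\mathbb Q$. On $\mathcal D$ we have $r\ge-1$, $0\le q\le1$ and
$$F=(q,1-q)+(1+r+3d_X)(1,1).\tag{11}$$
So the Pareto points are exactly the points $x^*(q)$, with $F(x^*(q))=(q,1-q)$. The unique compromise solution is the rational point $x^*(1/2)$.

**Lemma 4** *The inequality*
$$\ell_j(x)-\ell_j(x')\le\|x_j-x'_j\|\tag{12}$$
*holds in each of the following cases.*

*i) $x,x'$ are in the entrance and $j=2$. Equality implies that they have the same parameter $\omega$.*

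*ii) $x,x'$ are in the core, agent $j$ is locked at both, and its label $c$ at $x$ satisfies $s(c)<r(x')$. Equality implies that its label, its content and $q$ are the same at $x$ and $x'$.*

*iii) $x,x'$ are in the exit. Equality implies $q(x)=q(x')$.*

*Proof* On the entrance, one coordinate of $x_2$ equals $\kappa\omega$. Let $\pi$ be the projection deleting it. Neither $b:=\pi x_2^0(\omega)$ nor $\ell_2(x^0(\omega))$ depends on $\omega$. By (9),
$$\ell_2(x^0(\omega))-\ell_2(x)=\|\pi x_2-b\|$$
throughout the entrance. Thus $\ell_2(x)-\ell_2(x')\le\|\pi(x_2-x_2')\|$, which proves i).

For ii), mark the parameters of $x'$ with primes, and consider the unit vector $\nu=(\alpha,\beta e(c),0,\dots,0)\in\mathbb R^9$. We have $s(c')<2c'\le r'$, so (5) and (8) give
$$\|x_j-x_j'\|\ge\langle\nu,x_j-x_j'\rangle\ge\alpha(a_j-a_j')+\beta^2(r-r')=\ell_j(x)-\ell_j(x').$$
If equality holds, then $c'=c$ and $x_j-x_j'=\theta\nu$ for some $\theta$. The position coordinates give $\theta=r-r'$. The first coordinate then gives $q=q'$, and the memory coordinates give $z=z'$.

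The same computation with $e(0)=(1,0)$ proves iii). In that case the second inequality is an identity. □

Call agent $j$ a *guard* at a point of the core if it is locked there with ratio in $(2,20]$.

**Lemma 5** *Let $\{i,j\}=\{1,2\}$. If agent $j$ is locked at a point $x$ of the core, its ratio belongs to*
$$[2,\tfrac52]\ \text{ if }x\in C_i,\qquad[\tfrac52,20]\ \text{ if }x\in T_i,\qquad[20,25]\ \text{ if }x\in C_j,\qquad\{2,25\}\ \text{ if }x\in T_j.\tag{13}$$
*Every point $x$ of the core has a guard. If $j$ is a guard at $x$, then Lemma 4 ii) applies to $j$, $x$ and every point $x'$ of the core close enough to $x$.*

*Proof* The first three ranges are read from the definitions. If $x\in T_j$ and $j$ is locked, its flag vanishes, so $r=2c$ or $r=c/4$. Its position is then $P(c,r)$ or $P(\rho^2c,r)$, respectively, and its ratio is $2$ or $25$.

On $T_i\cup C_i$, agent $j$ is a guard unless its ratio is $2$. In that case $x\in C_i$ and $r=2\rho c$, so agent $i$ has ratio $20$ and is a guard.

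If $j$ is a guard at $x$, then $x\notin T_j$ by (13). Nearby points of the core also lie outside $T_j$, so $j$ is locked at them. Finally, its label $c$ at $x$ satisfies $s(c)<2c<r(x)$, and hence $s(c)<r(x')$ for $x'$ near $x$. □

**Proposition 2** *In problem (10), condition (N) holds, and every worthwhile transition starting in $X$ stays in $X$.*

*Proof* Let $x,x'\in X$ be close. If $r(x')\ge r(x)$, then by (8) the functions $\ell_1$ and $\ell_2$ cannot both decrease from $x$ to $x'$.

Suppose that $r(x')<r(x)$. Then (12) holds for some $j$. This follows from Lemma 4 i) if $r(x)>2c_0$, from Lemma 5 if $0<r(x)\le2c_0$, and from Lemma 4 iii) if $r(x)\le0$. So (N) holds, and Lemma 1 applies with $L=3/2$ and $\mu=3$. □

## 4 Attainability Analysis

### 4.1 Locally Lipschitz case

We can now prove the main result.

**Theorem 1** *Consider the two-agent problem (10) with the costs (2). For all $\omega,q\in[0,1]$,*
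$$x^*(q)\in A(x^0(\omega))\iff q\in K(\omega).$$
*Moreover, every $y\in A(x^0(\omega))$ with $\|F(y)\|_\infty\le3/2$ satisfies $q(y)\in K(\omega)$. Consequently, the sets*
$$\{q\in[0,1]\ :\ x^*(q)\in A(x)\},\qquad x\in\mathcal D,$$
*are exactly the closed subsets of $[0,1]$, and those given by rational $x$ are exactly the effectively closed ones.*

*Proof* Put $c_k=\rho^kc_0$. In *stage* $k\ge0$, the variable $r$ decreases from $2c_k$ to $2c_{k+1}$. In this stage we write $(i,j)=(1,2)$ if $k$ is even, and $(i,j)=(2,1)$ if $k$ is odd. The proof has four steps.

**Step 1 (From a sequence to a transition)** Let $\{z^k\}$ satisfy (4), and put $z^{-1}=0$. First follow the segment from $x^0(\omega)$ to $u(\omega,q)$. This is worthwhile by (9), because $F=(\ell_1,\ell_2)$ on $X$. From then on, keep $q$ fixed.

In stage $k$, take $y_j=\Lambda(c_{k+1},r,z^k)$ and
$$y_i=\begin{cases}M(c_k,r,\zeta(r)),& c_k/4\le r\le2c_k,\\ \Lambda(c_{k+2},r,z^{k+1}),&2c_{k+1}\le r\le c_k/4,\end{cases}$$
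where $\zeta$ is affine, with $\zeta(2c_k)=z^{k-1}$ and $\zeta(c_k/4)=\rho^4z^{k+1}$. These points lie in $T_i\cup C_i$, and the pieces fit together by (7).

A locked internal state has speed one with respect to $r$. For the remaining piece, write $c=c_k$. Using (6) and $\operatorname{diam}Z=2$, we get
$$\Big\|\frac{dy_i}{dr}\Big\|^2\le\Big(1-\frac{4c^2}{49}\Big)+\Big(\frac{7c}{40}\Big)^2+\Big(\frac{4c}{35}\Big)^2<1 .$$
The three terms come from the position, the flag and the memory.

Both internal states tend to $0$ as $r\downarrow0$, so the path continues through the exit to $x^*(q)$. Thus $y_1$ and $y_2$ are $1$-Lipschitz functions of $r\in[-1,2c_0]$. When $r$ decreases by $\Delta$, each agent gains $\Delta$ and pays at most $\sqrt{\alpha^2\Delta^2+\beta^2\Delta^2}=\Delta$. Hence $x^*(q)\in A(x^0(\omega))$.

**Step 2 (The entrance preserves $\omega$)** Conversely, consider a worthwhile transition from $x^0(\omega)$ to a point $y$ with $\|F(y)\|_\infty\le3/2$. It stays in $X$ by Proposition 2, and $r(y)\le0$ by (11). By (3) and (8), the function $r$ is nonincreasing along it. For the same reason, it passes through exactly one point $x(r)$ for each $r\in[r(y),2c_0+10]$, and $x(\cdot)$ is Lipschitz.

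Whenever (12) applies to a change along this transition, it holds with equality, by (2). In particular, Lemma 4 i) shows that $x(2c_0)=u(\omega,q)$ for some $q\in[0,1]$. Put $z^0=(0,0,\omega,q)$.

**Step 3 (Each stage performs one step of $G$)** We prove the following by induction on $k$: at $r=2c_k$, we have $q(x(r))=q$ and $y_j=\Lambda(c_{k+1},r,z^k)$, where $z^0,\dots,z^k$ are successively related by $G$. Step 2 is the case $k=0$.

Assume the claim for $k$. Let $\bar r$ be the smallest number in $[2c_{k+1},2c_k]$ such that
$$q(x(r))=q\quad\text{and}\quad y_j(r)=\Lambda(c_{k+1},r,z^k)\tag{14}$$
for all $r\in[\bar r,2c_k]$. It exists by continuity. If $\bar r>2c_{k+1}$, then $j$ is a guard at $x(\bar r)$. Lemma 5 and the equality case of Lemma 4 ii) then extend (14) to all slightly smaller $r$, a contradiction. So (14) holds during the whole stage.

For $2c_{k+1}<r<c_k/4$, the ratio of agent $j$ lies in $(2,5/2)$. By (13), the point $x(r)$ belongs to $C_i$, necessarily with $c=c_k$. Therefore $y_i(r)=\Lambda(c_{k+2},r,z'(r))$ with $(z^k,z'(r))\in G$. Let $r\downarrow2c_{k+1}$. Since $G$ is closed, we obtain
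$$y_i(2c_{k+1})=\Lambda(c_{k+2},2c_{k+1},z^{k+1}),\qquad(z^k,z^{k+1})\in G .$$
This is the claim for $k+1$.

**Step 4 (Conclusion)** Step 3 shows that $q\in K(\omega)$. By continuity $q(x(0))=q$, and Lemma 4 iii) gives $q(y)=q$. Every Pareto point satisfies $\|F\|_\infty\le1$, so the equivalence follows from this and Step 1.

By Lemma 2, every closed set occurs, and every effectively closed set occurs with a rational initial state. By Proposition 1, no other sets occur. □

**Remark 2** The speed estimate in Step 1 does not use $G$. By the triangle inequality, the single jump from $x^0(\omega)$ to $x^*(q)$ is therefore worthwhile for all $\omega$ and $q$. The whole phenomenon comes from the requirement that the group move gradually.

**Corollary 1** *In problem (10) with the costs (2), let $\omega$ range over the rationals of $[0,1]$.*

*i) No algorithm decides whether the compromise solution is attainable from $x^0(\omega)$, or computes $v(x^0(\omega))$ with error less than $1/2$.*

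*ii) No algorithm produces from $\omega$ a rational $\delta>0$ with $v(x^0(\omega))-v_\delta(x^0(\omega))\le1/2$.*

*iii) The values $v(x^0(\omega))$ lying in $[1/2,1]$ are exactly the left computable numbers of this interval.*

*iv) For some $\omega$, a Pareto point is attainable, so that $v(x^0(\omega))\le1$, yet every attainable point with computable coordinates satisfies $\|F\|_\infty>3/2$.*

*Proof* Given a program, let $K=[0,1]$ if it never halts and $K=\emptyset$ otherwise. The complement of $K$ can be listed uniformly in the program, so Lemma 2 ii) computes $\omega$ with $K(\omega)=K$. By Theorem 1, in the first case the compromise solution is attainable and $v=1/2$. In the second case $v>3/2$. Undecidability of the halting problem gives i). It also gives ii), because $v_\delta$ is computable and would equal $1/2$ in the first case and exceed $1$ in the second.

If $\xi\in[1/2,1]$ is left computable, then $K=[\xi,1]$ is effectively closed. For the corresponding $\omega$, Theorem 1 and (11) give $v=\xi$. The converse was noted in Section 3.1.

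For iv), we use a classical construction going back to [17]. Run the $p$th program, for $p=0,1,\dots$, with requested accuracy $2^{-p-4}$. If it returns a rational number, remove from $[0,1]$ the open interval of radius $2^{-p-3}$ around it. The remaining set $K$ is effectively closed, has measure at least $1/2$, and contains no computable number. Since $q(y)$ is computable whenever $y$ is, Theorem 1 gives the result. □

### 4.2 Convex case

Let $Y:=X\cap\{q=1/2\}$ and $x^*:=x^*(1/2)$. On $Y$ both objectives equal $r+3/2$, so a change from $x$ to $x'$ in $Y$ is worthwhile exactly when
$$\|x-x'\|_*\le r(x)-r(x'),\qquad\text{where }\ \|x\|_*:=\max\{\|x_1\|,\|x_2\|\}.\tag{15}$$
For $q=1/2$, the transition of Step 1 lies in $Y$. Hence
$$\text{some worthwhile transition in }Y\text{ joins }x^0(\omega)\text{ to }x^*\iff1/2\in K(\omega).\tag{16}$$
By the proof of Corollary 1, this property of rational $\omega$ is undecidable.

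**Theorem 2** *There is a problem with four agents, semialgebraic over $\mathbb Q$, with the following properties. The feasible set is a compact convex subset of $\mathbb R^{19}$. Three objectives are affine, and the fourth, whose agent controls no variable, is convex. The compromise solution for the $\ell^1$ norm is unique. With the costs (2), it is undecidable whether this solution is attainable from a given rational state.*

*Proof* Agents 1 and 2 control $x_1$ and $x_2$, and agent 3 controls a new real variable $w$. Let
$$\widehat Y:=\{(x,\|x\|^2):x\in Y\},\qquad\widehat{\mathcal D}:=\operatorname{conv}\widehat Y,$$
and consider the convex function
$$h(x,w):=\max_{y\in Y}\big(2\langle x,y\rangle-\|y\|^2\big)-w=\|x\|^2-w-d_Y(x)^2 .$$
On $\widehat{\mathcal D}$ we have $w\ge\|x\|^2$. So $h\le0$ there, with equality exactly on $\widehat Y$.

Choose an integer $B\ge3\max_Y\|x\|$ such that $\|x-x^*\|^2\le B(r+1)$ on $Y$. This is possible because $\|x-x^*\|^2=2(r+1)^2$ on the exit part of $Y$, while $r>0$ elsewhere. Take the objectives
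$$\hat f_1=\hat f_2=r+1,\qquad\hat f_3=B(r+1),\qquad\hat f_4=h-\min_{\widehat{\mathcal D}}h .$$

The affine function $2\langle x,x^*\rangle-\|x^*\|^2-w$ minorizes $h$ and equals $-\|x-x^*\|^2$ on $\widehat Y$. Hence $h\ge-B(r+1)$ on $\widehat{\mathcal D}$. With $\hat x^*:=(x^*,\|x^*\|^2)$, it follows that
$$\sum_i\hat f_i\ \ge\ \sum_i\hat f_i(\hat x^*)+2(r+1)\qquad\text{on }\widehat{\mathcal D}.$$
Since $\hat x^*$ is the only feasible point with $r=-1$, it is the unique compromise solution.

Start at $(x^0(\omega),\|x^0(\omega)\|^2)$. Along a worthwhile transition to $\hat x^*$, the function $h$ is nonincreasing and vanishes at both ends. So the transition stays in $\widehat Y$, and its projection to $Y$ satisfies (15). Conversely, a worthwhile transition in $Y$ lifts to $\widehat Y$, and agent 3 accepts the lift because
$$\big|\|x\|^2-\|x'\|^2\big|\le2\sqrt2\,\max_{y\in Y}\|y\|\;\|x-x'\|_*\le B\,(r(x)-r(x')).$$
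The result now follows from (16). □

### 4.3 Shortest transitions

Let $d_*(x,y)$ be the infimum of the $\|\cdot\|_*$-lengths of the paths in $Y$ from $x$ to $y$. This is the least time in which two points of $\mathbb R^9$, each of speed at most one, can pass from one configuration to the other while their pair remains in $Y$.

An *o-minimal structure* on the real field is a class of sets, called definable, which contains the semialgebraic sets, is stable under first-order definitions, and whose subsets of $\mathbb R$ have finitely many components [14]. Globally subanalytic sets and the logarithm are definable together in one such structure.

**Theorem 3** *The set $Y\subset\mathbb R^9\times\mathbb R^9$ is compact, connected and semialgebraic over $\mathbb Q$. Its inner distance $d_*$ for the norm $\max\{\|x_1\|,\|x_2\|\}$ is not definable in any o-minimal structure on the real field. Moreover, it is undecidable whether a given rational point $x\in Y$ satisfies $d_*(x,x^*)\le11+2c_0$.*

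*Proof* Scaling $(c,r)$ to zero, with the other parameters fixed, joins each core point of $Y$ to the exit. The entrance segments end in the core. So $Y$ is connected.

By condition (N), each $x\in Y$ has a neighborhood in which all $x'\in Y$ satisfy $r(x)-r(x')\le\|x-x'\|_*$. Let $\gamma:[0,1]\to Y$ be a rectifiable path, and put
$$\psi(t):=r(\gamma(t))+\operatorname{length}(\gamma|_{[0,t]}).$$
This function is continuous, and each $t<1$ has a right neighborhood on which $\psi\ge\psi(t)$. Hence $\psi$ is nondecreasing.

It follows that every path in $Y$ from $x^0(\omega)$ to $x^*$ has length at least $r(x^0(\omega))-r(x^*)=11+2c_0$. If equality holds, then $\psi$ is constant, and the path is worthwhile by (15). Conversely, (15) shows that a worthwhile transition between these points has length at most $11+2c_0$. Shortest paths exist by the Arzelà–Ascoli theorem. Therefore (16) gives
$$d_*(x^0(\omega),x^*)\le11+2c_0\iff1/2\in K(\omega).$$
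The right-hand side is undecidable for rational $\omega$. By Lemma 2 iii), it also defines a subset of $\mathbb R$ with infinitely many components. Both assertions follow. □

## 5 Final remarks

We have shown that, for gradual transitions with the individual Euclidean costs (2), the group dynamic problem of [5] has no general algorithmic solution. This is so already for two agents, a convex feasible set and Lipschitz semialgebraic objectives. Every worthwhile dynamic converges and has finite length, and yet the attainable Pareto points can form an arbitrary closed subset of the front.

Condition (2) says that $x\mapsto(f_1(x),x_1,f_2(x),x_2)$ decreases for the product of two second-order cones. The results therefore also describe what descent constraints of the kind used in [7] can do for this ordering cone. By (15), they apply as well to a single agent with a linear objective on $Y$ and the cost $\|\cdot\|_*$.

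There are two limits to their scope. First, they concern arbitrarily small steps. For a fixed step bound, attainability is decidable by Proposition 1, although Corollary 1 ii) shows that one cannot compute how small the bound must be to reflect the gradual problem. Second, the construction keeps some agent exactly indifferent at every moment, and we do not claim that it survives perturbation of the data.

The proof needs one agent to be locked while the other rewrites its memory. It does not cover the case in which all agents pay multiples of the same Euclidean distance $\|y-x\|$. In particular, we do not know whether the Euclidean inner distance of a compact semialgebraic set is always definable in some o-minimal structure.

## References

1. E. ASARIN, AND O. MALER, Achilles and the Tortoise climbing up the arithmetical hierarchy. J. Comput. System Sci., 57 (1998), pp. 389-398.
2. E. ASARIN, O. MALER, AND A. PNUELI, Reachability analysis of dynamical systems having piecewise-constant derivatives. Theoret. Comput. Sci., 138 (1995), pp. 35-65.
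3. H. ATTOUCH, J. BOLTE, AND B. F. SVAITER, Convergence of descent methods for semi-algebraic and tame problems. Math. Program., 137 (2013), pp. 91-129.
4. H. ATTOUCH, AND A. SOUBEYRAN, Local search proximal algorithms as decision dynamics with costs to move. Set-Valued Var. Anal., 19 (2011), pp. 157-177.
5. G. C. BENTO, J. X. CRUZ NETO, G. LÓPEZ, A. SOUBEYRAN, AND J. C. O. SOUZA, The proximal point method for locally Lipschitz functions in multiobjective optimization. Preprint, Optimization Online (2016).
6. J. BOCHNAK, M. COSTE, AND M.-F. ROY, Real Algebraic Geometry. Springer, Berlin (1998).
7. H. BONNEL, A. N. IUSEM, AND B. F. SVAITER, Proximal methods in vector optimization. SIAM J. Optim., 15 (2005), pp. 953-970.
8. M. S. BRANICKY, Universal computation and other capabilities of hybrid and continuous dynamical systems. Theoret. Comput. Sci., 138 (1995), pp. 67-100.
9. J. CANNY, AND J. REIF, New lower bound techniques for robot motion planning problems. Proc. 28th IEEE Symposium on Foundations of Computer Science (1987), pp. 49-60.
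10. P. CHAMPSAUR, Neutrality of planning procedures in an economy with public goods. Rev. Econom. Stud., 43 (1976), pp. 293-299.
11. F. H. CLARKE, Optimization and Nonsmooth Analysis. Wiley, New York (1983).
12. B. CORNET, Neutrality of planning procedures. J. Math. Econom., 11 (1983), pp. 141-160.
13. A. DANIILIDIS, AND D. DRUSVYATSKIY, Sweeping by a tame process. Ann. Inst. Fourier, 67 (2017), pp. 2201-2223.
14. L. VAN DEN DRIES, Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998).
15. I. EKELAND, On the variational principle. J. Math. Anal. Appl., 47 (1974), pp. 324-353.
16. P. KOIRAN, M. COSNARD, AND M. GARZON, Computability with low-dimensional dynamical systems. Theoret. Comput. Sci., 132 (1994), pp. 113-128.
17. G. KREISEL, AND D. LACOMBE, Ensembles récursivement mesurables et ensembles récursivement ouverts ou fermés. C. R. Acad. Sci. Paris, 245 (1957), pp. 1106-1109.
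18. K. KURDYKA, AND P. ORRO, Distance géodésique sur un sous-analytique. Rev. Mat. Univ. Complut. Madrid, 10 (1997), pp. 173-182.
19. C. MOORE, Unpredictability and undecidability in dynamical systems. Phys. Rev. Lett., 64 (1990), pp. 2354-2357.
20. J. REIF, AND M. SHARIR, Motion planning in the presence of moving obstacles. J. ACM, 41 (1994), pp. 764-790.
21. S. SCHECTER, Accessibility of optima in pure exchange economies. J. Math. Econom., 4 (1977), pp. 197-216.
22. J. T. SCHWARTZ, AND M. SHARIR, On the "piano movers" problem II. Adv. in Appl. Math., 4 (1983), pp. 298-351.
23. A. SOUBEYRAN, Variational rationality, a theory of individual stability and change: worthwhile and ambidextry behaviors. Preprint, GREQAM, Aix-Marseille University (2009).
24. A. TARSKI, A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley (1951).
25. The Hardt conjecture in the plane and the general case of dimension one with a two-dimensional counterexample in higher dimensions. Preprint, arXiv:2612.43922.
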